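\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,geometry,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Limits of Deterrence When Few Nodes Confirm a Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gans and Holden propose confirming a block with two randomly drawn nodes and fining them if they disagree. We determine how much security this approach can deliver. A coalition holds a share $s<1/2$ of a large, otherwise honest network. A mechanism consults at most $q$ nodes on average when there is no dispute, fines no node more than $F$, and never fines a truthful node. For every integer $q\ge2$, the supremum of the attack values that can be deterred is exactly $Fq(1-s^q-(1-s)^q)/s^q$. A trusted mechanism that conceals its draws and their timing comes arbitrarily close to this value. We also find the exact value for public draws. With two nodes, the Gans--Holden threshold is optimal for public draws, and secrecy multiplies the deterrable value by exactly four. With private draws, a public clock and fixed $s$, the optimum for large $q$ is of order $Fq^{-1/2}s^{-q}$ in one round and $Fqs^{-q+\log^*q}$ in two. Three rounds asymptotically attain the unrestricted optimum.
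\end{abstract}

\newpage
\section{Introduction}

A proof of stake blockchain usually has a large part of its network check every block. This is costly, and on most occasions the checks find nothing. Because nodes post stakes, there is an alternative: ask a few nodes, accept their answer if they agree, and rely on fines to make lying unattractive.

\cite{gh} take this idea a long way. In their Simultaneous Report mechanism, a proposer and a single confirmer commit a block. They calculate that a coalition holding a share $s$ of the nodes, and gaining $\theta$ from a false block, is deterred by a fine $F$ when\footnote{Their thresholds contain a block reward $R$, which enters only through the sum $R+F$. We set $R=0$, so that $F$ is the most that a node can lose.}
\begin{equation}\label{gh}
s\le \frac{F}{F+\theta}.
\end{equation}
They suggest two improvements. Keeping nodes ignorant of the draw is said to raise the threshold to its square root. Fines might also rise from round to round, according to a formula that they leave open.

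We ask how far any redesign can go. We consider a large network in which $s<1/2$ and the other nodes are honest. We allow arbitrary messages, random and adaptive sample sizes, and any dispute procedure. We require that at most $q$ nodes be consulted on average when nobody lies, that no fine exceed $F$, and that truthful nodes never be fined. The table gives the supremum of the ratios $\theta/F$ that can then be deterred. The first two rows are exact for every integer $q\ge2$. The others hold for fixed $s$ as $q\to\infty$, with $\log^*$ the iterated logarithm.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Draws & Timing & Deterrable $\theta/F$\\
\hline
public & any number of rounds & $\sum_{i=1}^{q-1}(s^{-i}-1)$\\
private & hidden & $q\,(1-s^q-(1-s)^q)/s^q$\\
private & public clock, one round & $\Theta(q^{-1/2}s^{-q})$\\
private & public clock, two rounds & $\Theta(q\,s^{-q+\log^*q})$\\
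private & public clock, three or more rounds & $(1-o(1))\,q\,s^{-q}$\\
\hline
\end{tabular}
\end{center}

For two nodes the first row is precisely (\ref{gh}), so no mechanism in our class with public draws improves on it. The second row bounds the whole class. For two nodes it gives the threshold $4F/(4F+\theta)$, which is below the square-root threshold whenever $\theta>8F$.

The factor $s^{-q}$ is familiar, since the coalition owns all of $q$ nodes with probability $s^q$. The design problem lies in what the coalition pays when it fails. It sees how many of its own members have been asked, and it can stop lying once this count looks unpromising. Against a simultaneous committee of known size it pays nothing at all. Our private mechanisms arrange for doomed attacks to look like winning ones, so that the coalition puts many stakes at risk.

These results concern deterrence of one coalition, and we make no claim about uniqueness of equilibrium. The private mechanisms need a trusted device that draws and contacts nodes in secret, and we do not address how to build it. The impossibility results hold even when such a device is available.

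Unanimous small committees backed by a larger dispute procedure appear in \cite{yee}, and \cite{elves} analyse a deployed system of auditing committees. The closest incentive calculation is that of \cite{posp}. With $q$ nodes always consulted, and rewards and costs set to zero, their protocol deters ratios up to $s^{1-q}-1$. Our optimum is larger by a factor of about $q/s$. Randomising the number of workers, so that colluders cannot tell whether they hold every copy of a task, is due to \cite{gs}. \cite{slo} use a Poisson number for this purpose, and private sortition \citep{algorand} also produces approximately Poisson committees. We use such committees as building blocks, but a single one is exponentially worse than our one-round mechanism. Concealing an agent's place in a sequence is an idea found in \cite{nishihara} and \cite{gsz}. Finally, \cite{bnw} optimise the procurement of verifiable proofs, where the danger is that nothing is delivered. We know of no earlier matching bounds over all mechanisms for the deterrence problem studied here.

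Section 2 sets out the model and proves the two exact formulas. Section 3 treats a public clock, and Section 4 concludes.

\section{Mechanisms for a Given Number of Nodes}

\subsection{The Environment}

There are at least two possible blocks. A node that is consulted knows the true block $M$, and the mechanism learns about $M$ only from nodes. The network is large and its nodes are anonymous. Each newly consulted node is a \emph{member} of the coalition with probability $s\in(0,1/2)$, independently of everything before. Members pool their information and act as one risk-neutral player. This player receives $\theta$ if its preferred block $M'\ne M$ is committed, and it pays its members' fines. We write $K=\theta/F$.

A \emph{mechanism} is a randomised procedure that consults nodes, singly or in batches, exchanges arbitrary messages with those it has consulted, commits a block and levies fines. Unconsulted nodes do nothing. The mechanism may \emph{poll} the whole network, which reveals $M$ because $s<1/2$, but this counts as infinitely many consultations. For each block $M$ it prescribes a truthful strategy $\sigma(M)$. Non-members, whom we call honest, follow the strategy for the true block. For an integer $q\ge2$, we impose three conditions.
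\begin{itemize}
\item \textbf{Validity.} If all consulted nodes follow $\sigma(M)$, then $M$ is committed and nobody is fined.
\item \textbf{Load at most $q$.} In that case, the expected number of nodes consulted is at most $q$.
\item \textbf{Accountability.} Only nodes that deviate from the strategy for the true block are fined, and each pays at most $F$.\footnote{Without some such condition, a mechanism could answer one lie by burning every stake in the network. Our impossibility proofs use only that the coalition pays at most $F$ per deviating node. If truthful nodes can be fined, but total fines are at most $gF$ per deviating node, the proofs therefore apply with $gF$ in place of $F$. Fining both nodes of a disagreeing pair corresponds to $g=2$.}
\end{itemize}
A mechanism \emph{deters} $K$ if, for all $M\ne M'$, no strategy gives the coalition a positive expected payoff. It then deters smaller coalitions too, since a larger one can imitate them by leaving a random part of its membership truthful.

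We distinguish three regimes. In each, we seek the supremum of the ratios deterred by mechanisms that meet the three conditions.
\begin{itemize}
\item \emph{Public draws}, with supremum $K_{\rm pub}(q)$. Each node and its position are announced before it replies.
\item \emph{Hidden timing}, with supremum $K_*(q)$. The coalition observes only its own members' exchanges with the mechanism, and their order.
\item \emph{$r$ rounds}, with supremum $K_r(q)$. Exchanges are private, but everyone knows the round number. In a round the mechanism selects a batch of new nodes and then collects replies. It must finish within $r$ rounds when all nodes follow the same $\sigma(M)$. Disputes may take longer.
\end{itemize}

Our impossibility proofs share one observation. Say that a member \emph{lies} if it follows $\sigma(M')$ throughout. In each attack we use, every other member follows $\sigma(M)$. Fix the random choices of the mechanism and of the prescribed strategies, indexing nodes by order of consultation. Let $T$ be the number consulted if all follow $\sigma(M')$, and $T_0$ the number if all follow $\sigma(M)$. Both have mean at most $q$, and validity forces both to be at least one. Let $X_j$ indicate that the $j$th node is a member. These indicators are independent of the choices just fixed. If $X_1=\dots=X_T=1$ and these $T$ nodes lie, the run is identical to a truthful run for $M'$. The coalition then wins and pays nothing.

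Our constructions simply ask each consulted node to report a block, and tell it nothing beyond what the regime reveals. They end with the following \textbf{settlement stage}:
\begin{enumerate}
\item If all reports name the same block, it is committed.
\item Otherwise the network is polled, the true block is committed, and each previously consulted node that did not report it is fined $F$.
\end{enumerate}
A refusal to report counts as a disagreement. These mechanisms are clearly valid and accountable. To check deterrence it is enough to consider pure strategies.

\subsection{A Public Mechanism}

With public draws, consider the following mechanism:
\begin{enumerate}
\item Consult $q$ nodes, each of which reports before the next is drawn.
\item Settle.
\end{enumerate}

\begin{proposition}\label{pub}
For $s<1/2$ and every integer $q\ge2$,
\[K_{\rm pub}(q)=\sum_{i=1}^{q-1}(s^{-i}-1),\]
and the mechanism above attains this value.
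\end{proposition}

\begin{proof}
Against any mechanism with public draws, let the $j$th node lie exactly when $X_1=\dots=X_j=1$. Given $T=t$, the coalition wins without a fine with probability $s^t$. For $0\le j<t$, the first honest node is in position $j+1$ with probability $s^j(1-s)$, and then at most $j$ nodes lie. The expected payoff is thus at least $F\,\E\psi(T)$, where
\[\psi(t)=Ks^t-(1-s)\sum_{j=1}^{t-1}js^j=Ks^t-\sum_{j=1}^{t-1}(s^j-s^t).\]
The increment $\psi(t+1)-\psi(t)=-(1-s)s^t(K+t)$ is negative. It is also nondecreasing, because $s(K+t+1)\le K+t$ for $t\ge1$. So $\psi$ is decreasing and convex, and Jensen's inequality gives $\E\psi(T)\ge\psi(q)$. Deterrence requires $\psi(q)\le0$, which is the stated bound on $K$.

In the mechanism above, a pure strategy that ever wins must report $M'$ at each history $X_1=\dots=X_j=1$ with $j\le q$. It therefore earns at most $F\psi(q)$. A strategy that never wins earns at most zero.
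\end{proof}

For $q=2$ the bound is $(1-s)/s$, which is (\ref{gh}). The attack also shows the limits of escalating fines. In the Gans--Holden mechanism itself, it involves only the first pair and never exposes a truthful member to a fine. Whatever fines are scheduled for later pairs, the first must already be at least $s\theta/(1-s)$.

\subsection{A Sting Mechanism}

With public draws, a failed attack costs only a bounded number of stakes on average, however large $q$ is. The coalition sees the first honest node and gives up. A mechanism with hidden timing can conceal that the attack has failed:
\begin{enumerate}
\item Consult $q$ nodes privately, one at a time. If they agree, commit their block.
\item Otherwise, announce nothing and consult $n$ more nodes in the same way.
\item Settle.
\end{enumerate}
The load is $q$ for every $n$, because the second step is reached only after a deviation.

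\begin{proposition}\label{star}
For $s<1/2$ and every integer $q\ge2$,
\[K_*(q)=\frac{q\,(1-s^q-(1-s)^q)}{s^q}.\]
With hidden timing, the sting mechanism deters any smaller ratio once $n$ is large enough. No valid, accountable mechanism of load at most $q$ deters a larger ratio in any of the regimes.
\end{proposition}

\begin{proof}
Take any mechanism, and let the first $q$ members consulted lie, with ties within a batch broken arbitrarily. This attack is available in every regime. The coalition wins without a fine on the event
\[G=\{T\le q,\ X_1=\dots=X_T=1\}.\]
No member is consulted on the disjoint event $H=\{X_1=\dots=X_{T_0}=0\}$. Outside $G\cup H$, the coalition pays at most $qF$.

For an integer $t\le q$ we have $s^t\ge 2^{q-t}s^q\ge(q+1-t)s^q$. Hence
\[\Pr(G)=\E[s^T\one\{T\le q\}]\ge s^q\,\E(q+1-T)^+\ge s^q.\]
By Jensen's inequality, $\Pr(H)=\E(1-s)^{T_0}\ge(1-s)^q$. The attack therefore earns at least $\theta s^q-qF(1-s^q-(1-s)^q)$, which proves the impossibility statement.

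In the sting mechanism, all that the coalition observes before settlement is how many members have been asked. A pure strategy is thus a sequence of reports. It can win only if the first $q$ of these are $M'$, and it then wins with probability $s^q$. With probability $1-s^q-(1-s)^q$, the first $q$ nodes include both a member and an honest node. In that event the coalition pays at least $F\min\{q,X_1+\dots+X_{q+n}\}$. This increases almost surely to $qF$ as $n\to\infty$, and monotone convergence completes the proof.
\end{proof}

To illustrate, take $s=1/3$ and $q=10$. The ratio $s^{1-q}-1$ is $19{,}682$. The best public mechanism reaches $29{,}514$, and the best private mechanisms approach $580{,}240$.

For two nodes, $K_*(2)=4(1-s)/s=4K_{\rm pub}(2)$. The square-root threshold would require $K=(1-s^2)/s^2$, which exceeds $K_*(2)$ for every $s<1/3$. The calculation behind that threshold charges the attacker a fine with probability $1-s^2$, and so charges it even when neither drawn node is its own. An accountable mechanism can do this only by consulting more nodes. One more is enough, since $K_{\rm pub}(3)=(1-s)(1+2s)/s^2$.

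\section{Mechanisms with a Public Clock}

Blockchains run on a clock, and a node that is asked late may infer that a dispute has begun. We now find how many rounds are needed to overcome this. Throughout the section $s<1/2$ is fixed and $q$ is large. Implied constants depend only on $s$, as does $C$, whose value may change between occurrences.

Write $\pi_\lambda(a)=e^{-\lambda}\lambda^a/a!$. A batch of Poisson$(\lambda)$ size contains independent Poisson numbers of members and honest nodes, with means $s\lambda$ and $(1-s)\lambda$. To the coalition, a mixed batch of mean size $\lambda/s$ thus has the same distribution as the whole of a batch of mean size $\lambda$. We also use
\begin{equation}\label{facts}
\pi_\lambda(a)s^a=e^{-(1-s)\lambda}\pi_{s\lambda}(a),\qquad
\sup_n\,\Pr(\mathrm{Bin}(n,s)=b)\le \frac{C}{\sqrt{b+1}}.
\end{equation}
The inequality holds because every atom of $\mathrm{Bin}(n,s)$ is at most $C/\sqrt{n+1}$, and only $n\ge b$ matters.

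In each construction below, if the first batch would be empty, all random choices are redrawn before anyone is contacted. Fix a number of initial rounds. The coalition's \emph{view} $v$ lists how many members are consulted in each of them, and $|v|$ is the total. Supposing that members always report $M'$, define
\begin{align*}
W(v)&=\Pr(\text{the view is $v$ and $M'$ is committed}),\\
S(v)&=\Pr(\text{the view is $v$ and the first batch contains an honest node}).
\end{align*}

\begin{lemma}\label{crit}
Such a construction deters $K$ if $K\,W(v)\le|v|\,S(v)$ for every view with at least one member in the first round.
\end{lemma}

\begin{proof}
Fix a pure strategy. Let $V$ be the set of views, with a member in the first round, along which all of its reports in the initial rounds are $M'$. A win requires unanimous reports of $M'$, so it has probability at most $\sum_{v\in V}W(v)$. For each $v\in V$, with probability $S(v)$ that view occurs and is contradicted by an honest report, at a cost of at least $|v|F$. These events are disjoint. The payoff is thus at most $F\sum_{v\in V}(KW(v)-|v|S(v))\le0$.
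\end{proof}

Redrawing multiplies $W$ and $S$ by the same constant, which we omit when applying the lemma.

\subsection{One Round}

A simultaneous committee of fixed size deters nothing, as the coalition can lie just when it holds every seat. A rare, larger committee serves as a decoy. Let $k=q-1$ and $\varepsilon=s/(2q)$.
\begin{enumerate}
\item With probability $1-\varepsilon$, consult $k$ nodes. Otherwise consult a Poisson$(k/s)$ number.
\item Settle.
\end{enumerate}

\begin{proposition}\label{oneround}
For fixed $s<1/2$, $K_1(q)=\Theta(q^{-1/2}s^{-q})$.
\end{proposition}

\begin{proof}
\emph{Construction.} The load is at most $(q-\frac12)/(1-e^{-k})\le q$. Put $\eta=e^{-k(1-s)/s}$. Since $\ln(1/s)\le(1-s)/s$, we have $\eta\le s^k\le\frac12$. For a view $a\ge1$, (\ref{facts}) gives
\[W(a)\le s^k\one\{a=k\}+\varepsilon\eta\,\pi_k(a),\qquad S(a)\ge\tfrac12\varepsilon\pi_k(a).\]
Take $K=\frac14\varepsilon k\pi_k(k)s^{-k}$, which has the stated order by Stirling's formula. Then $K\eta\le Ks^k\le\frac14$. Each of the two terms bounding $W(a)$, multiplied by $K$, is at most $\frac a4\varepsilon\pi_k(a)$. Lemma \ref{crit} applies.

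\emph{Impossibility.} Suppose that a one-round mechanism deters $K$. Let $Q_t$ be the probability that its first batch, which has size $T$, contains exactly $t$ members. The attack in which these members lie just when there are $t$ of them gives
\[Ks^t\Pr(T=t)\le tQ_t.\]
Let $D=\E(q+1-T)^+$. As $\E T\le q$, we have $D\ge1$ and $\E(T-q-1)^+\le D$. Markov's inequality yields $\Pr(T>3q/2)=O(D/q)$. A batch of size at most $3q/2$ contains $0.9q$ or more members with probability $e^{-\Omega(q)}$. Together with (\ref{facts}), this shows that $Q_t=O(Dq^{-3/2})$ for $0.9q\le t\le q$. Using $Q_t\le1$ for smaller $t$,
\[KD\le qs^{-q}\sum_{t\le q}(q+1-t)s^{q-t}Q_t
\le qs^{-q}\big(O(Dq^{-3/2})+q^2s^{0.1q}\big).\]
Dividing by $D\ge1$ finishes the proof.
\end{proof}

The mixture matters. Against a single Poisson$(\lambda)$ committee, conditioned to be nonempty, a lone member that lies wins with probability $e^{-(1-s)\lambda}$. Such a committee of load $q$ therefore deters at most $e^{(1-s)q}-1$. At $s=1/3$ this grows like $1.95^q$, whereas the optimum grows like $3^q/\sqrt q$.

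\subsection{Two Rounds}

With two rounds, the first batch can have one of several scales, each of which is a decoy for the next smaller one. The second round makes up the numbers. Let $\log^*q$ be the number of times that $\ln$ must be applied to $q$ to obtain a value below $2$.

Put $k=\log^*q$, $z_0=q$ and $z_{i+1}=\ln z_i$. Let $w_i=z_i^{-2}$ for $0\le i<k$. These sum to less than $\frac12$, and we let $w_k$ be the remaining probability. Define
\[\lambda_i=\tfrac12qs^{i-1}\quad(0\le i\le k),\qquad
e_i=\lceil\log_{1/s}(1/w_{i-1})\rceil\quad(1\le i\le k),\]
and let $h=q-k-c$ for a sufficiently large integer constant $c$.
\begin{enumerate}
\item Secretly draw a level $i$ with probability $w_i$. Consult $n\sim\text{Poisson}(\lambda_i)$ nodes.
\item If they agree, consult $(t_i-n)^+$ more, where $t_0=n+2q$ and, for $i\ge1$,
\[t_i=h+i+e_i+q\,\one\{n<\lambda_i/2\}.\]
\item Settle.
\end{enumerate}

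\begin{proposition}\label{tworound}
For fixed $s<1/2$, $K_2(q)=\Theta(q\,s^{-q+\log^*q})$.
\end{proposition}

\begin{proof}
\emph{Construction.} Level $0$ contributes $O(1/q)$ to the load. For $i\ge1$ we have $q^{1-o(1)}\le\lambda_i\le q/2$. By Poisson tail bounds, the indicator in $t_i$, the overshoot $(n-t_i)^+$ and the redrawing together contribute $o(1)$. Also $e_i=O(z_i)$, so
\[\sum_{i=1}^k w_ie_i=O\Big(z_k+\sum_{i<k}1/z_i\Big)=O(1).\]
The load is thus at most $h+k+O(1)$, which is at most $q$ for a suitable $c$.

Let $K=qs^{-h}/8$, and take the view to be the number $a\ge1$ of members in the first round. Level $i$ contributes at most $w_i\pi_{\lambda_i}(a)s^{t_i}$ to $W(a)$, where $t_i$ is evaluated at $n=a$. For $i\ge1$ we have $Ks^{h+i}\le\lambda_i/8$. Since $qs^q\le1$, it follows that
\[Ks^{h+i+q\one\{a<\lambda_i/2\}}\le a/4.\]
Moreover $w_is^{e_i}\le w_{i-1}$ and $\lambda_i=s\lambda_{i-1}$. So level $i\ge1$ contributes at most $\frac a4w_{i-1}\pi_{s\lambda_{i-1}}(a)$ to $KW(a)$. By (\ref{facts}) and $Ks^{2q}\le\frac14$, level $0$ contributes at most $\frac a4w_0\pi_{s\lambda_0}(a)$. Therefore
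\[KW(a)\le\frac a2\sum_{i=0}^k w_i\pi_{s\lambda_i}(a)\le aS(a),\]
because at every level an honest node is present with probability at least $\frac12$, independently of $a$. Lemma \ref{crit} applies.

\emph{Impossibility.} Suppose that a two-round mechanism deters $K=qs^{-q+d}$. Proposition \ref{star} gives $d\ge0$, and we must show that $d\ge\log^*q-O(1)$. We may assume $d\le\log^*q$. Let $n\le T$ be the size of the first batch, and $A$ the number of members in it.

\emph{Step 1: a small first batch requires a large total.} Fix $a\le t\le2q$. Let the first-round members lie just when $A=a$. In that case, let the members of the second batch lie just when there are $t-a$ of them. By (\ref{facts}), the expected number of liars is at most $C(a+\sqrt q)\Pr(A=a)$. Deterrence requires
\begin{equation}\label{at}
Ks^t\Pr(n=a,\,T=t)\le C(a+\sqrt q)\Pr(A=a).
\end{equation}
Define
\[\ell(a)=\log_{1/s}\frac{q}{\min\{a,2q\}+\sqrt q},\qquad Y=T-q+d-\ell(n).\]
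Note that $-2\le\ell\le\frac12\log_{1/s}q$, so $Y\le q/2$ implies $T\le2q$. Inequality (\ref{at}) says that
\[\Pr(n=a,\,T=t)\le Cs^{-(t-q+d-\ell(a))}\Pr(A=a).\]
Summing a geometric series in $t$, and then summing over $a$ in any set $J$, gives
\begin{equation}\label{tail}
\Pr(n\in J,\ Y\le y)\le Cs^{-y}\Pr(A\in J)\qquad(y\le q/2).
\end{equation}
Taking $J$ to contain all integers shows that the negative part of $Y$ has mean $O(1)$. Put $D=2+\E Y^+$. Since $\E Y\le d-\E\ell(n)$,
\begin{equation}\label{budget}
d\ge\E\ell(n)+D-O(1).
\end{equation}
In particular, $D=O(\log^*q)$.

\emph{Step 2: the first batch is usually small.} For $0\le i\le\log^*q$, let
\[x_i=s^i(2q+iq^{3/4}),\qquad u_i=\Pr(n>x_i).\]
Markov's inequality gives $u_0\le\Pr(Y>q/2)\le2D/q$. We have $x_i\le3q$ and $x_{i+1}-sx_i=s^{i+1}q^{3/4}=q^{3/4-o(1)}$. Hoeffding's inequality therefore gives
\[\Pr(A>x_{i+1})\le u_i+1/q.\]
Suppose that $u_i\le1/z$, where $2\le z\le q$. Apply (\ref{tail}) with $J=(x_{i+1},\infty)$ and $y=\frac12\log_{1/s}z$, and bound $\Pr(Y>y)$ by $D/y$. This yields
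\begin{equation}\label{rec}
u_{i+1}\le\frac{2C}{\sqrt z}+\frac Dy\le\frac{B}{\ln z},
\end{equation}
where $B\ge2D$ is a constant multiple of $D$.

Set $\zeta_0=q/B$ and $\zeta_{i+1}=(\ln\zeta_i)/B$, and let $m$ be the first index with $\zeta_m<2B$. With $z_i$ the iterated logarithms of $q$, as before,
\[\zeta_i\le z_i\le2B\zeta_i\qquad(0\le i\le m).\]
Both inequalities follow by induction. For the second, use $\ln(2B\zeta_i)\le2\ln\zeta_i=2B\zeta_{i+1}$ when $i<m$. The first shows that $m\le\log^*q$. The second shows that $z_m<4B^2$, and hence
\[m\ge\log^*q-O(\log D).\]
By (\ref{rec}) and induction, $u_i\le1/\zeta_i$ for $i<m$. These $\zeta_i$ are at least $8$ and fall by at least half at each step, so $\sum_{i<m}u_i\le1$.

\emph{Step 3: conclusion.} If $n\le x_i$, then $n+\sqrt q\le4qs^i$, and so $\ell(n)\ge i-2$. The number of indices $0\le i<m$ with $n\le x_i$ is therefore at most $\ell(n)+3$. Taking expectations,
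\[\E\ell(n)\ge\sum_{i<m}(1-u_i)-3\ge m-4.\]
Now (\ref{budget}) gives $d\ge\log^*q+D-O(\log D)-O(1)\ge\log^*q-O(1)$.
\end{proof}

The iterated logarithm has a simple source. A first batch much larger than $q$ must be rare, as it uses up the load. If one scale has probability $u$, the next smaller scale has few decoys. To use it much more often, the mechanism needs on the order of $\log(1/u)$ extra confirmations, and it can afford these only with probability of order $1/\log(1/u)$. It takes about $\log^*q$ such steps to reach a scale that can be used routinely. Each step multiplies the stake at risk by $s$.

\subsection{Three Rounds}

A third round makes room for a sting. The first round detects an attack cheaply. The second draws in nearly $q$ members, whether or not the attack has been detected. The third brings the total up to about $q$.

Fix $\delta\in(0,1/4)$ and a large integer $I$. For $i\ge1$, let the probabilities $w_i$ be proportional to $s^{2(i-I)^+}$, and let $\lambda_i=s^{-i}/\delta$. Put $\mu=(1-2\delta)q$.
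\begin{enumerate}
\item Secretly draw a level $i$ with probability $w_i$. Consult $n_1\sim\text{Poisson}(\lambda_i)$ nodes.
\item Consult $n_2$ more, where $n_2$ is Poisson$(\mu)$ if the first batch agreed and Poisson$(\mu/s)$ if it did not.
\item If all reports agree, draw $Z\sim\text{Bernoulli}(\delta)$ and consult $(t-n_1-n_2)^+$ more, where
\[t=q-Z+2\cdot\one\{i\ge I\}+q\,\one\{n_2<(1-3\delta)q\}.\]
\item Settle.
\end{enumerate}

\begin{proposition}
For fixed $s<1/2$ and any $r\ge3$, $K_r(q)/K_*(q)\to1$ as $q\to\infty$.
\end{proposition}

\begin{proof}
Choose $I$ so large that $\Pr(i\ge I)\le\delta/4$ after redrawing. The distribution of $n_1$ does not depend on $q$ and has a finite mean, because $\sum_i s^{2i}s^{-i}<\infty$. Together with Poisson tail bounds for $n_2$, this shows that in a truthful run
\[\E(n_1+n_2-q+1)^+\to0,\qquad q\Pr(n_2<(1-3\delta)q)\to0.\]
The load is thus at most $q-\delta+\delta/2+o(1)$, which is at most $q$ for large $q$.

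Take the view to be the pair $(a,b)$ of member counts in the first two rounds, with $a\ge1$. Write $\chi=\one\{b<(1-3\delta)q\}$. We have $w_is^{2\cdot\one\{i\ge I\}}=w_{i+1}$, $\lambda_i=s\lambda_{i+1}$ and $\E s^{-Z}\le1+\delta/s$. A win requires at least $t$ consulted nodes, all of them members. Hence
\[W(a,b)\le(1+\delta/s)\,s^{q+q\chi}\,\pi_\mu(b)\sum_{i\ge1}w_{i+1}\pi_{s\lambda_{i+1}}(a).\]
At each level, the first batch contains an honest node with probability $1-e^{-(1-s)\lambda_i}\ge1-\delta$, independently of $a$. When it does, the reports disagree, and the number of members in the second batch is Poisson$(\mu)$. Hence
\[S(a,b)\ge(1-\delta)\,\pi_\mu(b)\sum_{i\ge1}w_i\pi_{s\lambda_i}(a).\]
Finally, $(1-3\delta)qs^{q\chi}\le a+b$ for either value of $\chi$. By Lemma \ref{crit}, the mechanism deters
\[K=\frac{(1-\delta)(1-3\delta)}{1+\delta/s}\,qs^{-q}.\]
Since $\delta$ is arbitrary and $K_r(q)\le K_*(q)\le qs^{-q}$, the result follows.
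\end{proof}

\section{Concluding Remarks}

We have found the limits of accountable confirmation by a sample of nodes, against a minority coalition in a large network. With two nodes and public draws, the threshold calculated by Gans and Holden cannot be improved. Secrecy is worth exactly a factor of four in the value protected. As the sample grows, its worth rises in proportion to $q$, and three rounds capture asymptotically all of it.

Two questions remain. The results for a public clock are asymptotic, and we do not know the exact values for small $q$. Our private mechanisms also rely on a trusted device to conceal the draws and, in the stings, the existence of a dispute. It would be useful to know how much of their advantage survives when the nodes must provide that secrecy themselves.

\end{document}
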